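# A SHORT PROOF OF ASYMPTOTIC NORMALITY FOR THE VARIABLE BANDWIDTH KERNEL ESTIMATOR OF THE MODE

Claude

*Autonomous unpublished manuscript*

**Abstract:** *Salha (2009) stated a central limit theorem for the mode of a variable bandwidth kernel density estimator. The statement is false under its printed conditions, and a corrected version is proved here. As in Salha's proofs, the bandwidths are computed from the true density. The mode is assumed nondegenerate, and a decay condition is imposed on the kernel and its first two derivatives. In this setting the stated normal limit holds if and only if $nh^5\to\infty$ and the bias of the estimated derivative at the mode is negligible. The proof of sufficiency rests on variance bounds, the fundamental theorem of calculus and Lindeberg's theorem. It needs no uniform convergence of estimated derivatives. An example shows that the decay condition cannot simply be omitted.*

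***Keywords***: *Mode estimation, variable bandwidth, square root law, asymptotic normality, Sobolev inequality.*

## 1. Introduction

The mode $\theta$ of a density $f$ is the location of its highest peak, and it is usually estimated by maximizing an estimate of $f$. For a random sample $X_1,\dots,X_n$, Parzen (1962) maximized the estimator of Rosenblatt (1956),

$$\hat f(x)=\frac1{nh}\sum_{i=1}^nK\left(\frac{x-X_i}{h}\right),$$

and obtained asymptotic normality under conditions that include $nh^6\to\infty$. His proof expands $\hat f'$ around $\theta$ and controls the remainder through the uniform convergence of $\hat f''$. Romano (1988) worked under $nh^5/\log n\to\infty$. Multivariate results are given by Mokkadem and Pelletier (2003) and Yamasaki and Tanaka (2023). Eddy (1980) used weak convergence of a rescaled process instead. As Yamasaki and Tanaka point out, that method also requires showing that the global maximizer lies in the shrinking neighborhood under study.

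Salha (2009) combined Parzen's method with the square root law of Abramson (1982). Theorem 3 of that paper asserts that the resulting estimator $\theta_n$ has a normal limit at rate $(nh^3)^{1/2}$ whenever $h\to0$ and $nh^2\to\infty$. **This cannot hold as printed.** The bandwidth $h=n^{-1/3}$ is allowed and makes the normalizing factor equal to 1, so consistency forces the limit to be zero. The argument also depends on the uniform convergence of two estimated derivatives (Lemma 2 there), for which no separate proof is given.

In this paper, for kernels with suitably decaying derivatives, Salha's conclusion is proved for every admissible bandwidth sequence for which it is true. The simplification is Lemma 2 below, which bounds the random remainder on the whole line by one integral whose mean is estimated from two variances. It replaces the uniform convergence step of Parzen's method, as well as the tightness and localization steps of Eddy's. No exponential inequality, discretization or preliminary rate of convergence is needed to obtain the normal limit.

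The ingredients are classical. Measuring a remainder against the target rate plus the distance from $\theta$ goes back to Huber (1967); see also Pollard (1985). Bounding a square by the integral of its derivative is the usual proof of the one-dimensional Sobolev inequality. The threshold $nh^5$ is familiar from the fixed bandwidth work cited above.

Sections 2 and 3 give the estimator and the conditions. Section 4 contains the complete proof of asymptotic normality. Section 5, on which that proof does not depend, examines the need for the added conditions, and Section 6 concludes.

## 2. Variable bandwidth kernel estimator of the mode

Fix $0\le\alpha\le1$ and put $w=f^\alpha$, with $w\equiv1$ when $\alpha=0$. Define

$$f_n(x)=\frac1{nh}\sum_{i=1}^n w(X_i)\,K\left(\frac{w(X_i)(x-X_i)}{h}\right).$$

Under the conditions below, $f_n$ is continuous, vanishes at infinity and almost surely has integral 1, so it attains its maximum. Let $\theta_n$ be any measurable maximizer. The limit in question is

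$$(nh^3)^{1/2}(\theta_n-\theta)\xrightarrow{d}N(0,\sigma^2),\qquad \sigma^2=\frac{f(\theta)^{1+3\alpha}\int K'(t)^2\,dt}{f''(\theta)^2}. \tag{1}$$

The case $\alpha=\frac12$ is the conclusion of Salha's Theorem 3, and $\alpha=0$ gives Parzen's estimator.

Salha introduces the estimator with a positive pilot estimate in place of $f$, but uses $f$ itself throughout the proofs. The same version is studied here. An arbitrary positive pilot cannot be allowed, since the constant pilot 1 gives the variance for $\alpha=0$. For density estimation with estimated pilots, see Giné and Sang (2010) and Nakarmi and Sang (2017).

The following notation is used:

$$g_n=Ef_n,\qquad Z_n=f_n-g_n,\qquad r=(nh^3)^{-1/2},\qquad T_n=\frac{\theta_n-\theta}{r},\qquad b_n=\frac{g_n'(\theta)}{r}.$$

Since $f'(\theta)=0$, the number $b_n$ is the normalized bias of $f_n'(\theta)$. Integrals without limits are over the real line, and $C$ denotes constants independent of $n$.

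## 3. Conditions

**Condition 1.** The density $f$ has a continuous second derivative and tends to zero at $\pm\infty$, so it is bounded and uniformly continuous. It has a unique global maximizer $\theta$, and $f''(\theta)<0$.

**Condition 2.** The kernel $K$ satisfies:

(i) $K$ is twice differentiable and $\int K=1$;

(ii) for some $\gamma>0$, $\;|K^{(j)}(t)|\le C(1+|t|)^{-j-1-\gamma}$ for $j=0,1,2$.

**Condition 3.** The bandwidth $h=h_n>0$ is nonrandom, $h\to0$ and $nh^2\to\infty$.

Conditions 1, 2(i) and 3 are Salha's, with the nondegeneracy required by the formula for $\sigma^2$ made explicit. Condition 2(ii) strengthens the original requirements that $K$ be bounded and integrable with $tK(t)\to0$. It holds for the Gaussian, logistic and Cauchy kernels, and for all compactly supported $C^2$ kernels. Neither symmetry nor positivity is required. In Section 4 we take $\gamma\le1$, without loss of generality.

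## 4. Main Results

### 4.1 Consistency

The first lemma collects the required facts about means and variances.

**Lemma 1.** Under Conditions 1, 2 and 3:

(i) for $j=0,1,2$, both $\sup_xE\,Z_n^{(j)}(x)^2$ and $\int E\,Z_n^{(j)}(x)^2dx$ are at most $C/(nh^{2j+1})$;

(ii) $\sup_x|g_n(x)-f(x)|\to0$;

(iii) $\sup_{|x-\theta|\le\delta_n}|g_n''(x)-f''(\theta)|\to0$ whenever $\delta_n\to0$.

**Proof.** Since $w$, $K'$ and $K''$ are bounded, $g_n$ may be differentiated twice under the expectation. Boundedness of $w$ also gives

$$\frac{w(u)}{1+w(u)|y|}\le\frac{C}{1+|y|}\qquad\text{for all }u,y. \tag{2}$$

(i) Bounding the variance of one summand by its second moment and using (2),

$$E\,Z_n^{(j)}(x)^2\le\frac{C}{nh^{2j+2}}\int\frac{f(u)\,du}{(1+|x-u|/h)^2}.$$

The first bound follows because $f$ is bounded, and the second because $\int f=1$.

(ii) Put $\psi(u,y)=f(u)w(u)K(yw(u))$. Then

$$g_n(x)=\int\psi(x-hy,y)\,dy,\qquad f(x)=\int\psi(x,y)\,dy. \tag{3}$$

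By (2) and $f\le Cw^\gamma$, we have $|\psi(u,y)|\le C(1+|y|)^{-1-\gamma}$. For fixed $y$, $\psi(u,y)$ is a continuous function of $f(u)\in[0,f(\theta)]$, and hence is uniformly continuous in $u$. Dominated convergence gives $\int\sup_x|\psi(x-hy,y)-\psi(x,y)|\,dy\to0$.

(iii) It suffices to show that $g_n''(x_n)\to f''(\theta)$ whenever $x_n\to\theta$. Choose a smooth function $0\le\chi\le1$, equal to 1 near $\theta$ and supported in a compact interval on which $f>0$. Put $\psi_0(u,y)=\chi(u)\psi(u,y)$, and write $g_n=p_n+q_n$ with $p_n(x)=\int\psi_0(x-hy,y)\,dy$.

With $t=w(u)(x_n-u)/h$,

$$q_n''(x_n)=\int\frac{(1-\chi(u))f(u)}{(x_n-u)^3}\;t^3K''(t)\,du\to0$$

by dominated convergence, because $t^3K''(t)$ is bounded and vanishes at infinity.

The first two $u$-derivatives of $\psi_0$ are sums of terms $c(u)y^jK^{(j)}(yw(u))$ with $j\le2$, where $c$ is continuous and vanishes outside the support of $\chi$. They are therefore bounded by $C(1+|y|)^{-1-\gamma}$. They are continuous at $u=\theta$, since the only term containing $K''$ has the factor $w'(u)^2$, which vanishes there. Dominated convergence and (3) yield

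$$p_n''(x_n)=\int\partial_u^2\psi_0(x_n-hy,y)\,dy\to\int\partial_u^2\psi_0(\theta,y)\,dy=(\chi f)''(\theta)=f''(\theta).\qquad\blacksquare$$

**Theorem 1.** Under Conditions 1, 2 and 3, $\theta_n\xrightarrow{p}\theta$.

**Proof.** Since $Z_n$ vanishes at infinity, $\sup Z_n^2\le2\int|Z_nZ_n'|$. The Cauchy–Schwarz inequality and Lemma 1(i) give $E\sup Z_n^2\le C/(nh^2)\to0$. By Lemma 1(ii), and as in Parzen (1962),

$$0\le f(\theta)-f(\theta_n)\le2\sup_x|f_n(x)-f(x)|\xrightarrow{p}0.$$

This suffices, because Condition 1 gives $\sup_{|x-\theta|\ge\varepsilon}f(x)<f(\theta)$ for every $\varepsilon>0$. $\blacksquare$

### 4.2 Asymptotic Normality

A central limit theorem for the estimated derivative is needed only at $\theta$.

**Theorem 2.** Under Conditions 1, 2 and 3,

$$Z_n'(\theta)/r\xrightarrow{d}N\left(0,\;f(\theta)^{1+3\alpha}\int K'^2\right).$$

**Proof.** We have $Z_n'(\theta)/r=\sum_i(Y_i-EY_i)$, where the variables

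$$Y_i=(nh)^{-1/2}\,w(X_i)^2K'\big(w(X_i)(\theta-X_i)/h\big)$$

are independent, identically distributed and bounded by $C(nh)^{-1/2}\to0$. By (2), $w^2|K'(yw)|\le C(1+|y|)^{-2}$. The substitution $u=\theta-hy$ therefore gives $n(EY_1)^2\le Ch$ and, by dominated convergence,

$$nEY_1^2=\int(fw^4)(\theta-hy)\,K'\big(yw(\theta-hy)\big)^2dy\to f(\theta)w(\theta)^3\int K'^2.$$

Lindeberg's theorem applies. $\blacksquare$

The next lemma is the key step. Put $D_n(x)=Z_n'(x)-Z_n'(\theta)$.

**Lemma 2.** Under Conditions 1, 2 and 3, there are random variables $R_n\ge0$ with $ER_n\le C(nh^5)^{-1/2}$ such that

$$D_n(x)^2\le R_n\{r^2+(x-\theta)^2\}\qquad\text{for all }x.$$

**Proof.** Take

$$R_n=\int\frac{2|D_n(t)Z_n''(t)|}{r^2+(t-\theta)^2}\,dt.$$

The function $D_n$ is Lipschitz and vanishes at $\theta$, so $D_n(x)^2=\int_\theta^x2D_nZ_n''$. The inequality follows because $|t-\theta|\le|x-\theta|$ on this range of integration. By Cauchy–Schwarz and Lemma 1(i), $E|D_n(t)Z_n''(t)|\le Cr^2/h$ for every $t$. Hence

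$$ER_n\le\frac{Cr^2}{h}\cdot\frac{\pi}{r}=C\pi\,(nh^5)^{-1/2}.\qquad\blacksquare$$

**Theorem 3.** Suppose that Conditions 1, 2 and 3 hold, $nh^5\to\infty$ and $b_n\to b\in\mathbb R$. Then

$$(nh^3)^{1/2}(\theta_n-\theta)\xrightarrow{d}N\left(-\frac{b}{f''(\theta)},\;\sigma^2\right).$$

In particular, (1) holds when $b=0$.

**Proof.** Let $G_n=\int_0^1g_n''(\theta+s(\theta_n-\theta))\,ds$. Dividing the equation $f_n'(\theta_n)=0$ by $r$ gives

$$0=b_n+\frac{Z_n'(\theta)}{r}+G_nT_n+\frac{D_n(\theta_n)}{r}. \tag{4}$$

By Theorem 1 and Lemma 1(iii), $G_n\xrightarrow{p}f''(\theta)$. By Lemma 2, the last term is at most $R_n^{1/2}(1+|T_n|)$ in absolute value, and $R_n\xrightarrow{p}0$. Thus

$$\{f''(\theta)+o_p(1)\}\,T_n=-b_n-Z_n'(\theta)/r+o_p(1). \tag{5}$$

Theorem 2 and Slutsky's lemma finish the proof. $\blacksquare$

## 5. Study of the Conditions

The two bandwidth requirements of Theorem 3 exclude no case in which (1) is true.

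**Theorem 4.** Under Conditions 1, 2 and 3, the limit (1) holds if and only if $nh^5\to\infty$ and $b_n\to0$.

**Proof.** Sufficiency is Theorem 3. Assume (1). Then $r\to0$, since otherwise Theorem 1 would give $T_n\xrightarrow{p}0$ along a subsequence.

Suppose that $nh^5$ is bounded along a subsequence. Passing to a further subsequence, and reflecting the data and the kernel if necessary, we may assume $g_n'(\theta)\le0$. Put $a=|f''(\theta)|/4$, fix $k>0$ with $ak^2\ge2$, and let $\eta=e^{-k^3}$. By Taylor's formula and Lemma 1(iii), for large $n$,

$$g_n(\theta+rs)-g_n(\theta)\le-ar^2k^2\qquad\text{for }s\in[k,k+\eta].$$

Since $f_n(\theta_n)\ge f_n(\theta)$, the event $T_n\in[k,k+\eta]$ implies $A+B\ge ak^2$, where

$$A=\frac{Z_n(\theta+rk)-Z_n(\theta)}{r^2},\qquad B=\frac1r\int_k^{k+\eta}|Z_n'(\theta+rs)|\,ds.$$

Lemma 1(i) gives $P(B\ge1)\le EB^2\le C\eta^2$ and $\operatorname{Var}A\le Cnh^5\le C$. Moreover, $A$ is a sum of independent centered terms bounded by $Ch^2$. By Bernstein's inequality,

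$$P(A\ge y)\le\exp\{-y^2/(C+Ch^2y)\},\qquad y>0.$$

Taking $y=ak^2/2$ and letting $n\to\infty$ along the subsequence, we obtain

$$\frac{\eta}{\sigma\sqrt{2\pi}}\,e^{-(k+1)^2/(2\sigma^2)}\le\lim P(k\le T_n\le k+\eta)\le e^{-ck^4}+C\eta^2,$$

with $c,C>0$ independent of $k$. Since $\eta=e^{-k^3}$, this is false for large $k$. Hence $nh^5\to\infty$.

The derivation of (5) made no assumption on $b_n$, so (5) now holds and shows that $b_n$ is bounded. Along any subsequence on which $b_n\to b$, the limit of $T_n$ has mean $-b/f''(\theta)$. Therefore $b=0$. $\blacksquare$

If $K$ is even and $f$ is symmetric about $\theta$, then $b_n=0$, and (1) is equivalent to $nh^5\to\infty$. This covers a normal density with the Gaussian kernel. Nonrandom bandwidths of order $n^{-1/5}$, the order used in Salha's simulations, do not give (1). The first example makes the bias condition explicit without symmetry.

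**Example 1 (the bias).** Let $\alpha=\frac12$. In addition to Conditions 1–3, let $f$ be $C^3$ near $\theta$, and let $K$ be $C^3$ and satisfy the bound of Condition 2(ii) for $j\le3$ with some $\gamma>2$. Write $\mu_k=\int t^kK(t)\,dt$, and use the decomposition of Lemma 1(iii) with $\chi$ of small support. With $t=w(u)(\theta-u)/h$, dominated convergence gives

$$q_n'(\theta)=h^2\int\frac{1-\chi(u)}{(\theta-u)^4}\,t^4K'(t)\,du=o(h^2).$$

Near $\theta$ we have $\int y^k\psi_0(u,y)\,dy=\mu_kw(u)^{2-k}$ for $k\le2$. Expanding in $h$ under the integral, with $Cy^2(1+|y|)^{-1-\gamma}$ dominating the remainder divided by $h^2$, we obtain

$$p_n'(\theta)=\sum_{k=0}^2\frac{(-h)^k}{k!}\,\mu_k\,(w^{2-k})^{(k+1)}(\theta)+o(h^2)=-\mu_1w''(\theta)h+o(h^2).$$

The vanishing of the term $k=2$ is Abramson's cancellation.

If $\mu_1=0$, it follows that (1) holds whenever $nh^5\to\infty$ and $nh^7=O(1)$. If $\mu_1\ne0$, then $|b_n|$ has exact order $(nh^5)^{1/2}$, and (1) fails for every bandwidth satisfying Condition 3.

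The second example shows that Salha's kernel conditions are insufficient even when $\int K'^2<\infty$, $nh^5\to\infty$ and $b_n=0$. It exploits the influence of distant observations under the square root law, a phenomenon noted by Terrell and Scott (1992).

**Example 2 (the kernel).** Let $\alpha=\frac12$, $S(u)=\int_0^u(1-v^2)_+^2\,dv$, and

$$w(u)=\frac{cS(u)}{u},\qquad f=w^2,\qquad K(t)=\kappa\,\frac{2+\cos t}{1+t^2},\qquad h=\frac{cS(1)}{2\pi\lceil n^{1/6}\rceil},$$

where $w(0)=c$ and $c,\kappa>0$ normalize $f$ and $K$. Condition 1 holds with $\theta=0$, $nh^5\to\infty$, and $b_n=0$ by symmetry. The functions $K,K',K''$ are $O((1+t^2)^{-1})$. This is all the decay used in Lemma 1(i)–(ii), Lemma 2 and Theorems 1 and 2, so those results remain valid. However,

$$t^2K''(t)=-\kappa\cos t+O((1+|t|)^{-1}).$$

Take $\chi$ supported in $(-1,1)$, let $x_n=o(h)$, and put $t=w(u)(x_n-u)/h$. Writing both $p_n''$ and $q_n''$ as integrals over $u$ gives

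$$hg_n''(x_n)=\int\left\{\chi ww'^2+\frac{(1-\chi)w^3}{(x_n-u)^2}\right\}t^2K''(t)\,du+o(1).$$

Here the omitted terms, which contain $K(t)$ or $tK'(t)$, tend to zero by dominated convergence. Consequently

$$hg_n''(x_n)=-\kappa\int m(u)\cos\big(cS(u)/h\big)\,du+o(1),\qquad m=\chi ww'^2+\frac{(1-\chi)w^3}{u^2}.$$

On $(-1,1)$ we have $S'>0$, so that part of the integral tends to zero by the substitution $v=S(u)$ and the Riemann–Lebesgue lemma. For $|u|\ge1$ the cosine equals 1. Hence $hg_n''(x_n)\to-L$, where $L=\kappa\int_{|u|\ge1}m>0$.

If (1) held, then $T_n=O_p(1)$ and $\theta_n=o_p(h)$, so $hG_n\xrightarrow{p}-L$. Equation (4) would give $G_nT_n=O_p(1)$, and thus $T_n\xrightarrow{p}0$. This contradicts (1).

## 6. Conclusion

For bandwidths computed from the true density, and under Conditions 1–3, the normal limit stated by Salha (2009) holds exactly when $nh^5\to\infty$ and $(nh^3)^{1/2}Ef_n'(\theta)\to0$. The random remainder is controlled by the single integral of Lemma 2. Some strengthening of the original kernel conditions is unavoidable, although Condition 2(ii) is not claimed to be the weakest possible. Estimated pilots and random bandwidths have not been treated.
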